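# The Choice of Local Coordinates in an Approximate Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Chan's approximate Newton method solves $G(u,t)=0$, $N(u,t)=0$, with $n$ unknowns $u$ and $m$ parameters $t$, by calling a solver $S$ for the first equation. We ask how contractive $S$ must be when $N$ prescribes $m$ components of $u$ which we are free to choose, assuming that $S_t$ has rank $m$ and is computed exactly. For $m=1$, Chan's condition in the Euclidean norm is $\|S_u\|_2<1/(1+\sqrt n)$. We show that some choice of components gives local convergence if $\|S_u\|_2<1/2$ and, for general $m$, if $\|S_u\|_2<1/\sqrt{e(m+1)}$. For complex systems the first bound is exact and the second is optimal within a factor of three: we construct from theta functions examples with $\|S_u\|_2$ below any given number greater than $\sqrt{\pi/(2m)}$ in which every choice fails. The order $m^{-1/2}$ is also optimal for complex systems in the maximum norm. For real systems we give examples with $\|S_u\|_2=O(m^{-1/4})$ in which every choice fails. The optimal order in the real case is left open.

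**Keywords:** Coupled nonlinear systems, approximate Newton method, local parameterization, volume sampling, theta functions.

## 1. Introduction

We consider coupled systems

$$G(u,t)=0,\qquad N(u,t)=0,$$

where $u$ and $G$ have $n$ components and $t$ and $N$ have $m$ components. The variables are either all real or all complex. An iteration $u\leftarrow S(u,t)$ is available for the first equation with $t$ fixed. Chan [3] showed how to build from it an approximate Newton method, Algorithm ANM, for the coupled system. Its local convergence factor is $\rho(PS_u)$, where $P$ is a matrix determined by $N$ and $S_t$.

In continuation methods, $N$ is at our disposal. The simplest choice is local parameterization [12], which prescribes the components of the solution in some index set $J$. For $m=1$, with the index taken at the largest component of $S_t$, Theorem 4.2 of [3] gives convergence if $\|S_u\|_\infty<1/2$ or $\|S_u\|_2<1/(1+\sqrt n)$. The second condition becomes more severe whenever a discretization is refined. It is natural to ask how far it can be relaxed by choosing the indices well.

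When $N$ prescribes components of $u$, the matrix $P$ is an interpolatory projector, and its norm has been studied extensively. Indices of maximal volume give $\|P\|_2\le\sqrt{1+m(n-m)}$ and $\|P\|_\infty\le m+1$ [7]. For real matrices the bound $\sqrt n$ was conjectured in [7], and it has been proved for $m=2$ [13]. Bounds on the product $PS_u$ follow from the work of Osinsky [11] and of Cortinovis and Kressner [4] in the Frobenius norm, and from that of Cai, Xu and Xu [2] in the spectral norm. Expressed in terms of $\|S_u\|_2$, these bounds still grow with $n$. Convergence, however, depends on the spectral radius. A large norm of $P$ does not imply divergence, so lower bounds on that norm do not answer our question either.

We therefore work with the spectral radius itself. For $p=2$ or $\infty$, we measure the solver by

$$\gamma_p=\min_L\|S_u-S_tL\|_p\le\|S_u\|_p,$$

where $L$ ranges over the $m\times n$ matrices. Unlike $\|S_u\|_p$, this can be small at a turning point, where $S_u$ has the eigenvalue 1 and $t$ cannot serve as the local coordinate. Let $r_p(m)$ be the largest number with the following property: for every $n$, if $S_t$ has rank $m$ and $\gamma_p<r_p(m)$, then some choice of $m$ components of $u$ gives $\rho(PS_u)<1$. With

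$$c_m=\left(\frac{(m+1)^{m+1}}{m^m}\right)^{1/2}<\sqrt{e(m+1)},$$

our results are as follows, $C$ being an absolute constant.

| Systems | Bounds |
|---|---|
| complex, $p=2$ | $1/c_m\le r_2(m)\le\sqrt{\pi/(2m)}$, and $r_2(1)=1/2$ |
| complex, $p=\infty$ | $1/c_m\le r_\infty(m)\le\pi/\sqrt m$ |
| real, $p=2$ | $1/c_m\le r_2(m)\le Cm^{-1/4}$, and $r_2(1)\le1/\sqrt2$ |
| real, $p=\infty$ | $1/c_m\le r_\infty(m)$ |

Thus the dependence on the number of unknowns can be removed, but the dependence on the number of parameters cannot.

In Section 2, we recall the method and state a random rule for choosing the indices. In Section 3, we prove that $r_p(m)\ge1/c_m$. The next three sections contain examples in which all choices fail. Section 4 treats one parameter. Section 5 contains the main construction, which uses a classical theta function determinant to control all index sets at once. Section 6 treats real systems, for which our bounds do not match. Section 7 contains concluding remarks.

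## 2. Algorithm

We assume that $S$ is twice continuously differentiable, and holomorphic in the complex case. We may take $G=u-S(u,t)$. One step of Algorithm ANM, with $S_t$ computed exactly as in the convergence theorems of [3], is

$$w=S(u,t)-u,\qquad (N_t+N_uS_t)\,d=-(N+N_uw),\qquad (u,t)\leftarrow(u+w+S_td,\ t+d).$$

Let $(u^*,t^*)$ solve the coupled system, and write $A=S_u$ and $B=S_t$ at this point. Throughout, $B$ has rank $m$. By [3, Lemma 3.1], the Jacobian of the step at the solution has spectral radius $\rho(PA)$, where

$$P=I-B(N_t+N_uB)^{-1}N_u. \tag{2.1}$$

The equations $x=Ax+By$, $N_ux+N_ty=0$ reduce to $x=PAx$ on eliminating $y$. Hence the solution is regular exactly when 1 is not an eigenvalue of $PA$.

For a set $J$ of $m$ indices from $\{1,\dots,n\}$, let $E_J$ consist of the corresponding columns of $I$, and write $X_J=E_J^TX$. We call $J$ *admissible* if $B_J$ is nonsingular. This is the condition for the method to be defined at the solution when $N=u_J-u_J^*$. For such $J$ we put

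$$P_J=I-BB_J^{-1}E_J^T,\qquad \rho_J=\rho(P_JA).$$

If $\rho_J<1$, the method converges locally. By the implicit function theorem and continuity, it also does so when the prescribed values are changed slightly. Thus $J$ can be chosen at a known solution of $G=0$ and used for any sufficiently short continuation step.

**Algorithm RC** (*Random Coordinates*): Given $B$ and $p\in\{2,\infty\}$:

1. If $p=2$, let $D=I$. If $p=\infty$, let $D$ maximize $\det(B^*DB)$ among nonnegative diagonal matrices of trace 1.
2. Draw $J$ with probability
$$\frac{|\det B_J|^2\prod_{j\in J}D_{jj}}{\det(B^*DB)}.$$
3. Run Algorithm ANM with this $J$ held fixed.

By the Cauchy–Binet formula the probabilities sum to 1, and only admissible sets are drawn. For $p=2$ the rule is volume sampling [6], which takes $O(nm^2)$ operations [4] and no calls of $S$ beyond those that form $B$. For $p=2$ and $m=1$, it draws $j$ with probability proportional to $|B_j|^2$. The weights for $p=\infty$ are the optimal design of Kiefer and Wolfowitz [9].

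## 3. Convergence

We first express the eigenvalues of all the matrices $P_JA$ through the minors of one function,

$$F(z)=(I-zA)^{-1}B.$$

The following identity is the familiar relation between the zeros of a linear control system and its zero dynamics.

**Lemma 3.1.** *If $J$ is admissible and $I-zA$ is nonsingular, then*

$$\det(I-zP_JA)=\det(I-zA)\,\frac{\det F_J(z)}{\det B_J}.$$

*Proof.* We have $I-zP_JA=I-zA+zBB_J^{-1}E_J^TA$. The determinant of this matrix is $\det(I-zA)$ times that of $I_m+zB_J^{-1}E_J^TAF(z)$. Since $B+zAF(z)=F(z)$, the latter matrix equals $B_J^{-1}F_J(z)$. ∎

A large eigenvalue therefore corresponds to a small zero of a minor. Such a zero forces the minor to be large on a surrounding circle, and this cannot happen to all minors together.

**Theorem 3.1.** *For real or complex systems and $p=2$ or $\infty$, the set drawn by Algorithm RC satisfies*

$$\mathbb E\,\rho_J^2\le c_m^2\gamma_p^2.$$

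*Hence $\rho_J<1$ with probability at least $1-c_m^2\gamma_p^2$, and $r_p(m)\ge1/c_m$.*

*Proof.* Since $P_JB=0$, we may replace $A$ by $A-BL$ and assume $\|A\|_p=\gamma_p$. The case $\gamma_p=0$ is trivial, so by scaling we assume $\|A\|_p=1$. Multiplying $B$ on the right by a nonsingular matrix changes neither $P_J$, nor the optimality of $D$, nor the probabilities. So we may also assume $B^*DB=I_m$.

We claim that

$$\|D^{1/2}A^kB\|_F^2\le m,\qquad k\ge0. \tag{3.1}$$

For $p=2$ this is immediate. For $p=\infty$, let $b_j$ be the $j$-th row of $B$. The derivative of $\log\det(B^*DB)$ in the feasible direction $e_je_j^T-D$ is $\|b_j\|_2^2-m$, so $\|b_j\|_2^2\le m$. Each row of $A^kB$ is a combination of the $b_j$ whose coefficients have absolute sum at most 1. Its squared length is thus at most $m$, and (3.1) follows from $\operatorname{tr}D=1$.

Fix $0<R<1$, and let $\langle\cdot\rangle$ denote the mean over $|z|=R$. Parseval's identity and (3.1) give $\langle\operatorname{tr}F^*DF\rangle\le m/(1-R^2)$. Put $\Delta=\det(F^*DF)$. Since $\Delta\le(\operatorname{tr}F^*DF/m)^m$ and the logarithm is concave,

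$$\exp\langle\log\Delta\rangle\le(1-R^2)^{-m}. \tag{3.2}$$

Let $g_J=\det F_J/\det B_J$. This function is analytic in the unit disc, and $g_J(0)=1$. If $R\rho_J>1$, it has a zero of modulus $1/\rho_J$ by Lemma 3.1. Jensen's formula therefore gives, in every case,

$$R^2\rho_J^2\le\exp\langle\log|g_J|^2\rangle.$$

By the Cauchy–Binet formula, $\mathbb E|g_J(z)|^2\le\Delta(z)$. In particular, $\Delta$ has finitely many zeros on the circle and $\log\Delta$ is integrable there. Convexity of the exponential now gives

$$\frac{R^2\,\mathbb E\rho_J^2}{\exp\langle\log\Delta\rangle}
\le\mathbb E\exp\Big\langle\log\frac{|g_J|^2}{\Delta}\Big\rangle
\le\mathbb E\Big\langle\frac{|g_J|^2}{\Delta}\Big\rangle\le1.$$

With (3.2), we obtain $\mathbb E\rho_J^2\le R^{-2}(1-R^2)^{-m}$. Take $R^2=1/(m+1)$. The probability bound is Markov's inequality. ∎

For a slow solver with $\|S_u\|_p<1$, Chan replaces $S$ by $k$ of its steps. This replaces $A$ by $A^k$ and $B$ by $(I-A^k)(I-A)^{-1}B$, which still has rank $m$. By Theorem 3.1, a convergent choice of $J$ exists as soon as $c_m\|S_u\|_p^k<1$. This condition on $k$ does not involve $n$.

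## 4. Path Following

We call a pair $(A,B)$ *bad* if $B$ has rank $m$ and $\rho_J>1$ for every admissible $J$. A bad pair shows that $r_p(m)\le\|A\|_p$.

If $\|A\|_p<1$, one can of course prescribe $t$ and simply iterate $S$. The next lemma, valid for every $m$, shows that under a hypothesis on $\gamma_p$ nothing is gained in the worst case by allowing components of $t$.

**Lemma 4.1.** *Let $(A,B)$ be bad. Then there is a linear solver with $S_t=B$ and $\gamma_p\le\|A\|_p$ that has the following property. Whichever $m$ of the $n+m$ components of $(u,t)$ are set to zero, either Algorithm ANM is undefined, or the solution $0$ is regular and the algorithm diverges from almost every initial guess.*

*Proof.* There are finitely many choices for which the algorithm is defined, each with its matrix $P$ from (2.1). After multiplying $A$ by a number slightly below 1, we may assume that the pair is still bad and that no $PA$ has the eigenvalue 1.

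Take $S=(A+sBL)u+Bt$. By (2.1), $PB=B(N_t+N_uB)^{-1}N_t$. If $N_t=0$, this vanishes and $P(A+sBL)=PA$. Otherwise $PB\ne0$, and we can choose one $L$ with $\operatorname{tr}(PBL)\ne0$ for all such choices. For large $s$, the trace of $P(A+sBL)$ then exceeds $n$ in modulus, so its spectral radius exceeds 1.

Each polynomial $\det(I-P(A+sBL))$ is nonzero at $s=0$, and hence for all large $s$. This gives regularity. Finally, the iteration is linear with spectral radius greater than 1, so the initial guesses with bounded iterates form a proper subspace. ∎

The failure is caused by the form of $N$. With the dense condition $N=B^*u$, the matrix $P$ is the orthogonal projector that annihilates $B$, and the convergence factor is at most $\gamma_2$.

For the rest of this section, let $m=1$. We first explain the factor $\sqrt n$ in [3]. Let $n\ge2$ and $B=(1,\dots,1)^T$, and suppose that a rule selects the index $j$ from $B$ alone. The vector $x=e_j-B/n$ satisfies $P_jx=e_j-B$, so $\|P_jx\|_2=\sqrt n\,\|x\|_2$. The matrix

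$$A=r\,\frac{x\,(P_jx)^T}{\|x\|_2\|P_jx\|_2}$$

has $\|A\|_2=r$ and $\rho_j=r\sqrt n$.

Next we allow the best index. Let $n\ge3$, let $\omega=e^{2\pi i/n}$, and let $y_k=(\omega^{jk})_{j=1}^n$ for $0\le k<n$. These vectors are orthogonal and have equal length. Put

$$B=y_0,\qquad Ay_0=-y_1,\qquad Ay_k=y_{k+1}\ \ (1\le k\le n-2),\qquad Ay_{n-1}=0.$$

Then $\|A\|_2=1$ and $F_j(z)=1-\sum_{k=1}^{n-1}(\omega^jz)^k$. Each $F_j$ has a zero whose modulus is the positive root of $s+\dots+s^{n-1}=1$. This root tends to $1/2$ as $n\to\infty$.

For a real example, take the orthonormal vectors

$$y_0=\frac{(2,2,\sqrt2)^T}{\sqrt{10}},\qquad y_1=\frac{(1,-1,0)^T}{\sqrt2},\qquad y_2=\frac{(-1,-1,2\sqrt2)^T}{\sqrt{10}},$$

and put $B=y_0$, $A=y_1y_0^T+y_2y_1^T$. Then $\|A\|_2=1$ and

$$\sqrt{10}\,F(z)=\big(2+\sqrt5z-z^2,\ \ 2-\sqrt5z-z^2,\ \ \sqrt2(1+2z^2)\big)^T.$$

The first two components have a zero of modulus $(\sqrt{13}-\sqrt5)/2<1/\sqrt2$. The third has zeros of modulus $1/\sqrt2$.

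Applying Lemma 3.1 and rescaling $A$, we arrive at the following result.

**Theorem 4.1.** *Let $m=1$.*

1. *For $n\ge2$ and $r>1/\sqrt n$, every deterministic rule that chooses a component of $u$ from $S_t$ alone fails on some real problem with $\|S_u\|_2=r$.*
2. *For every $r>1/2$ there is a complex bad pair with $\|A\|_2=r$. Hence $r_2(1)=1/2$ for complex systems.*
3. *For every $r>1/\sqrt2$ there is a real bad pair with $n=3$ and $\|A\|_2=r$.*

In the last two cases $A$ is nilpotent, so the solver $S=Au+Bt$ even terminates in finitely many steps.

## 5. Complex Systems

To match Theorem 3.1 for large $m$, we need a contraction $A$ such that *every* maximal minor of $F(z)$ has a zero within $O(m^{-1/2})$ of the origin. We first construct such a function with rows indexed by the points of a square, and then restrict it to a grid.

The functions used are the Landau levels of a charged particle on a torus. The factorization in Lemma 5.3 is classical; see [8] for its role in that subject and [10] for a recent use of such a factorization in analysis. The idea that a change of boundary conditions forces a zero of the wave function through every point appears in [1].

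In this section $m$ is fixed, and $C$ and $c$ denote positive constants that may depend on $m$. Write $x=\xi+i\eta$, let $Q$ be the square $0\le\xi,\eta\le1$, and put

$$\beta=\sqrt{\pi m},\qquad g(z,s)=\exp\big(-s^2/2+\sqrt2\,zs-z^2/2\big).$$

For $l=0,\dots,m-1$, define $f_l$ and its Taylor coefficients $\varphi_{k,l}$ by

$$f_l(z,x)=(2m)^{1/4}\sum_{\nu\equiv l\ (\mathrm{mod}\ m)}e^{2\pi i\nu\xi}\,g\big(z,\sqrt2\beta(\eta+\nu/m)\big)=\sum_{k\ge0}z^k\varphi_{k,l}(x).$$

We have $f_l(z,x+1)=f_l(z,x)$ and $f_l(z,x+i)=e^{-2\pi im\xi}f_l(z,x)$. Thus every linear combination of the $\varphi_{k,l}$ has a modulus with periods $1$ and $i$.

**Lemma 5.1.** *We have $|f_l(z,x)|\le Ce^{|z|^2/2}$. The functions $\sqrt{k!}\,\varphi_{k,l}$ are orthonormal in $L^2(Q)$. On $Q$, they and their gradients are bounded by $C(k+1)$.*

*Proof.* For real $s$,

$$|g(z,s)|=\exp\big(|z|^2/2-(s-\sqrt2\operatorname{Re}z)^2/2\big).$$

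The values of $s$ in the series are equally spaced, which gives the first bound. On $Q$, differentiation in $\xi$ or $\eta$ multiplies a term by a factor of modulus at most $C(1+|s|+|z|)$. Hence $|\nabla_xf_l|\le C(1+|z|)e^{|z|^2/2}$. The bounds on the coefficients follow for $k=0$ by setting $z=0$. For $k\ge1$ they follow from Cauchy's estimate on $|z|=\sqrt k$ and the inequality $k!\le e\sqrt k\,(k/e)^k$.

Integrating first in $\xi$ and then in $\eta$ gives

$$\int_Qf_l(z,x)\overline{f_{l'}(w,x)}\,d\xi\,d\eta
=\frac{\delta_{ll'}}{\sqrt\pi}\int_{-\infty}^{\infty}g(z,s)\overline{g(w,s)}\,ds=\delta_{ll'}e^{z\bar w}.$$

Comparing coefficients proves orthonormality. ∎

The matrix $A$ will be a discrete version of the shift $T\varphi_{k,l}=\varphi_{k+1,l}$, defined on finite linear combinations.

**Lemma 5.2.** *We have $\|T\varphi\|_{L^p(Q)}\le\tau_p\|\varphi\|_{L^p(Q)}$, where $\tau_2=1$ and $\tau_\infty=\sqrt{2\pi}$.*

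*Proof.* In the orthonormal system of Lemma 5.1, $T$ is a shift with weights $(k+1)^{-1/2}$. This proves the case $p=2$.

For $\alpha=\alpha_1+i\alpha_2$, comparison of exponents shows that

$$g(z+\alpha,s)=e^{|\alpha|^2/2+\bar\alpha z}\,e^{i(\sqrt2\alpha_2s-\alpha_1\alpha_2)}\,g(z,s-\sqrt2\alpha_1).$$

It follows that

$$f_l(z+\alpha,x)=e^{|\alpha|^2/2+\bar\alpha z}\,\chi(\alpha,x)\,f_l(z,x-i\alpha/\beta), \tag{5.1}$$

where $\chi=e^{i(2\beta\alpha_2\eta-\alpha_1\alpha_2)}$ has modulus 1 and does not depend on $z$ or $l$.

For an entire function $h$ with $|h(z)|\le Ce^{|z|^2/2}$, we have

$$\frac1\pi\int_{\mathbb C}e^{-|\alpha|^2-\bar\alpha z}\,h(z+\alpha)\,\frac{d^2\alpha}{\alpha}
=\sum_{j\ge0}\frac{(-z)^jh^{(j+1)}(z)}{(j+1)!}=\frac{h(z)-h(0)}z.$$

The first equality follows by expanding in powers of $\alpha$ and $\bar\alpha$ and integrating in polar coordinates. Termwise integration is permitted because Cauchy's estimate on a circle of radius $1.1|\alpha|$ gives $\sum_j|h^{(j)}(z)||\alpha|^j/j!\le C e^{(|z|+1.1|\alpha|)^2/2}$. The second equality is Taylor's formula for $h(0)$ about $z$.

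Apply this to $h=f_l(\cdot,x)$, insert (5.1), and compare powers of $z$. The result is

$$T\varphi(x)=\frac1\pi\int_{\mathbb C}e^{-|\alpha|^2/2}\,\chi(\alpha,x)\,\varphi(x-i\alpha/\beta)\,\frac{d^2\alpha}{\alpha}.$$

Since $|\varphi|$ is periodic and $\pi^{-1}\int_{\mathbb C}|\alpha|^{-1}e^{-|\alpha|^2/2}\,d^2\alpha=\sqrt{2\pi}$, the case $p=\infty$ follows. ∎

Let $\theta_1$ and $\theta_3$ be the Jacobi theta functions of the lattice $\Lambda=\mathbb Z+i\mathbb Z$. They are entire and satisfy

$$\theta(x+1)=\pm\theta(x),\qquad\theta(x+i)=\pm e^{\pi-2\pi ix}\theta(x),$$

with the minus signs for $\theta_1$ and the plus signs for $\theta_3$. The function $\theta_1$ is odd. Their zeros are simple and form the sets $\Lambda$ and $\Lambda+(1+i)/2$, respectively. Let $\psi=\theta_3$ if $m$ is odd and $\psi=\theta_1$ if $m$ is even.

**Lemma 5.3.** *There is a constant $\kappa\ne0$ such that, for all points $x_j=\xi_j+i\eta_j$, $1\le j\le m$,*

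$$\det[f_l(z,x_j)]=\kappa\,\psi\Big(\sum_jx_j-iz\sqrt{m/\pi}\Big)\prod_{j<k}\theta_1(x_j-x_k)\prod_je^{-\beta^2\eta_j^2+2\beta z\eta_j-z^2/2}.$$

*Proof.* Expanding the exponent in the definition of $f_l$ gives

$$f_l(z,x)=(2m)^{1/4}e^{-\beta^2\eta^2+2\beta z\eta-z^2/2}\,\vartheta_l(x-iz/\beta),\qquad
\vartheta_l(x)=\sum_{\nu\equiv l}e^{-\pi\nu^2/m+2\pi i\nu x}.$$

Let $\Theta$ be the space of entire functions with $h(x+1)=h(x)$ and $h(x+i)=e^{\pi m-2\pi imx}h(x)$. The second relation determines the Fourier coefficient of index $\nu+m$ from that of index $\nu$, and shows that the $\vartheta_l$ form a basis of $\Theta$.

Consider $\Psi=\psi(\sum_jx_j)\prod_{j<k}\theta_1(x_j-x_k)$. It is antisymmetric and has period 1 in $x_1$. Replacing $x_1$ by $x_1+i$ multiplies it by

$$\exp\Big(\pi m-2\pi i\sum_jx_j-2\pi i\sum_{k>1}(x_1-x_k)\Big)=e^{\pi m-2\pi imx_1}.$$

Thus $\Psi$ belongs to $\Theta$ in each variable. Since $\dim\Theta=m$, an antisymmetric function of $m$ variables with this property is a multiple of $\det[\vartheta_l(x_j)]$. The multiple is nonzero because $\Psi\not\equiv0$. Now replace each $x_j$ by $x_j-iz/\beta$, and note that $m/\beta=\sqrt{m/\pi}$. ∎

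For points that are distinct modulo $\Lambda$, the zeros in $z$ of this determinant form a square lattice of spacing $\sqrt{\pi/m}$. Changing the points only translates the lattice. There is consequently always a zero of modulus at most

$$R_0=\sqrt{\pi/(2m)}.$$

It remains to carry this property over to finite matrices.

**Theorem 5.1.** *Let $m\ge1$. For every $r>\sqrt{\pi/(2m)}$ there is a complex bad pair with $\|A\|_2<r$. For every $r>\pi/\sqrt m$ there is a complex bad pair with $\|A\|_\infty<r$.*

*Proof.* In both cases the hypothesis is $r>\tau_pR_0$. If $r>1$, take $n>m$, any $B$ of rank $m$, and $A=sI$ with $1<s<r$. We may therefore assume $r\le1$. Fix $\delta>0$, less than half of $\sqrt{\pi/m}$, such that $R=R_0+\delta$ satisfies $\tau_pR<r$. Constants may now depend on $\delta$ as well.

*The matrices.* For a large integer $K$, let $X$ be the grid of spacing $K^{-2}$ in $[0,1)^2$. It has $n=K^4$ points. We divide the Euclidean norm on $\mathbb C^X$ by $\sqrt n$, which does not change operator norms.

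Let $U_K$ be the span of the $\varphi_{k,l}$ with $k\le K$. By Lemma 5.1 and the Cauchy–Schwarz inequality, every $\varphi\in U_K$ satisfies $|\nabla\varphi|\le CK^{3/2}\|\varphi\|_{L^2}$ on $Q$. Hence $\varphi$ varies by at most $CK^{-1/2}\|\varphi\|_{L^p}$ on each cell of the grid, and

$$\big\|\varphi|_X\big\|_p=\big(1+O(K^{-1/2})\big)\|\varphi\|_{L^p(Q)}$$

uniformly on $U_K$. In particular, restriction to $X$ is injective on $U_K$ for large $K$.

Let $B$ have the columns $\varphi_{0,l}|_X$, so that it has rank $m$. Define

$$A(\varphi|_X)=(T\varphi)|_X,\qquad\varphi\in U_{K-1}.$$

By Lemma 5.2, this map has norm at most $\tau_p+o(1)$. Extend it to $\mathbb C^X$ without increasing its norm. For $p=2$, compose it with the orthogonal projection onto its domain. For $p=\infty$, apply the Hahn–Banach theorem to each component. For large $K$ we then have

$$R\|A\|_p\le r'<r\le1,$$

with $r'$ independent of $K$.

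*The approximation.* For $k\le K$, the columns of $A^kB$ are exactly $\varphi_{k,l}|_X$. The $l$-th column of $F(z)$ thus differs from $f_l(z,\cdot)|_X$ by

$$\sum_{k>K}z^k\big(A^{k-K}(\varphi_{K,l}|_X)-\varphi_{k,l}|_X\big).$$

For $|z|\le R$, Lemma 5.1 bounds the norm of this vector by $CK/\sqrt{K!}$, and hence its entries by $CK^3/\sqrt{K!}$. The functions $f_l$ are bounded for $|z|\le R$. So, for every set $J=\{x_1,\dots,x_m\}\subset X$,

$$\big|\det F_J(z)-\det[f_l(z,x_j)]\big|\le CK^3/\sqrt{K!},\qquad|z|\le R. \tag{5.2}$$

*The zeros.* Let $z_J$ be a zero of $\det[f_l(z,x_j)]$ with $|z_J|\le R_0$. We bound the factors in Lemma 5.3 from below on the circle $|z-z_J|=\delta$.

The argument of $\psi$ stays in a fixed bounded set and at a fixed distance from the zeros of $\psi$, so $|\psi|\ge c$. The exponential factors are also bounded below. Each difference $x_j-x_k$ is bounded and lies at distance at least $K^{-2}$ from $\Lambda$, so $|\theta_1(x_j-x_k)|\ge cK^{-2}$. Therefore

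$$\big|\det[f_l(z,x_j)]\big|\ge cK^{-m(m-1)}$$

on the circle, with $c$ independent of $J$ and $K$.

For large $K$ this exceeds the bound in (5.2). By Rouché's theorem, every $\det F_J$ has a zero in $|z|<R$. If $J$ is admissible, this zero is not the origin, and Lemma 3.1 gives $\rho(P_JA)>1/R$. The pair $(RA,B)$ is therefore bad, and $\|RA\|_p<r$. ∎

Together, Theorems 3.1 and 5.1 show that $r_2(m)$ and $r_\infty(m)$ are of exact order $m^{-1/2}$ for complex systems. For $p=2$, the ratio of the two bounds is less than $\sqrt{\pi e(m+1)/(2m)}<3$.

## 6. Real Systems

Separating real and imaginary parts in Theorem 5.1 gives a real system with $2m$ parameters and the same Euclidean norm of $A$. In it, every choice of $m$ complete pairs of components fails. But a real index set may contain only one member of a pair, and Lemma 5.3 says nothing about such sets. We treat unrestricted real choices by a different construction, which gives a weaker exponent.

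A *Gaussian matrix* will mean one with independent real standard normal entries. We use two known facts.

1. There are absolute constants $C_0,c_0>0$ such that, for $1\le l\le m/2$, the $l$-th smallest singular value of an $m\times m$ Gaussian matrix is at most $C_0l/\sqrt m$ with probability at least $1-C_0e^{-c_0l^2}$ (Szarek [14]).
2. For $n\ge m$ and $a>0$, all singular values of an $n\times m$ Gaussian matrix lie within $\sqrt m+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ [5].

We also need a lower bound on a spectral radius whose failure probability can be summed over all index sets. Its proof uses the successive orthogonal reduction of a Gaussian matrix, as in Trotter [15].

**Lemma 6.1.** *Let $K\ge1$ be an integer, and let the real $n\times n$ matrix $Y$ have at least $4K$ singular values not less than $s>0$. If $\Gamma$ is an $n\times n$ Gaussian matrix, then*

$$\Pr\{\rho(Y\Gamma)\le e^{-2}s\sqrt K\}\le(n\sqrt K)^Ke^{-K^2}.$$

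*Proof.* By scaling and the orthogonal invariance of $\Gamma$, we may take $s=1$ and $Y$ diagonal with nonincreasing nonnegative entries. Write $Z=Y\Gamma=Z_0+e_1w^T$, where the first row of $Z_0$ is zero. The vector $w$ is independent of $Z_0$, and its entries are independent centered normal variables with a common variance of at least 1.

Define orthonormal vectors $q_j$ and positive numbers $h_j$ by

$$q_1=e_1,\qquad h_jq_{j+1}=\Pi_jZ_0q_j\quad(1\le j<K),$$

where $\Pi_j$ projects onto the orthogonal complement of $q_1,\dots,q_j$. Let $\Gamma_0$ consist of the last $n-1$ rows of $\Gamma$. The vector $q_j$ is determined by $\Gamma_0q_1,\dots,\Gamma_0q_{j-1}$ and is orthogonal to $q_1,\dots,q_{j-1}$. Conditionally on these products, $\Gamma_0q_j$ is therefore a standard normal vector.

We have $\Pi_jZ_0=\Pi_jY\Gamma$. The matrix $\Pi_jY$ has zero first column and at least $4K-j\ge3K$ singular values not less than 1. Hence $h_j^2$ conditionally dominates a $\chi^2$ variable with $3K$ degrees of freedom. In particular, the process almost surely does not break down. The moment of order $-K$ of that variable is $\prod_{i=1}^K(3K-2i)^{-1}\le K^{-K}$. By Hölder's inequality,

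$$\mathbb E\big(h_j^{-l}\mid\Gamma_0q_1,\dots,\Gamma_0q_{j-1}\big)\le K^{-l/2},\qquad0\le l\le2K. \tag{6.1}$$

Now condition on $Z_0$. The variables $w^Tq_1,\dots,w^Tq_K$ are independent and normal, with variance at least 1. Expanding the power shows that $\operatorname{tr}Z^k$ equals $\operatorname{tr}Z_0^k+k\,w^TZ_0^{k-1}e_1$ plus a polynomial in the numbers $w^TZ_0^{j-1}e_1$ with $j<k$. Also, $Z_0^{j-1}e_1$ lies in the span of $q_1,\dots,q_j$, with coefficient $h_1\cdots h_{j-1}$ on $q_j$. Thus, for $k\le K$,

$$\operatorname{tr}Z^k=k\,h_1\cdots h_{k-1}\,w^Tq_k+\big(\text{a function of }w^Tq_1,\dots,w^Tq_{k-1}\big).$$

If $\rho(Z)\le R$, then $|\operatorname{tr}Z^k|\le nR^k$ for every $k$. Given the preceding variables, the $k$-th of these events has probability at most $nR^k/(h_1\cdots h_{k-1})$. Multiplying these bounds and applying (6.1) successively gives

$$\Pr\{\rho(Z)\le R\}\le n^KR^{K(K+1)/2}\,\mathbb E\prod_{j<K}h_j^{-(K-j)}
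\le n^KR^{K(K+1)/2}K^{-K(K-1)/4}.$$

Take $R=e^{-2}\sqrt K$. ∎

**Theorem 6.1.** *There is an absolute constant $C$ such that, for every $m\ge1$, there is a real bad pair with $n=2m$ and $\|A\|_2\le Cm^{-1/4}$.*

*Proof.* For bounded $m$ we can take $A=2I$, so let $m$ be large. Fix $\lambda\ge2$ with $16c_0\lambda^2\ge2$, and put $K=\lceil\lambda\sqrt m\,\rceil$.

There are at most $4^m$ index sets, and $4^mC_0e^{-16c_0K^2}\to0$. By the two facts above, a $2m\times m$ Gaussian matrix $B$ has the following properties with positive probability. Its smallest singular value is at least $\sqrt m/3$. Every $B_J$ is nonsingular and has at least $4K$ singular values not exceeding $4C_0K/\sqrt m$. Fix such a $B$.

For each $J$, let $x$ lie in the span of the right singular vectors for the $4K$ smallest singular values of $B_J$, and put $y=E_JB_Jx$. Then $P_Jy=y-Bx$, so

$$\|P_Jy\|_2\ge s\|y\|_2,\qquad s=\frac{m}{12C_0K}-1.$$

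These vectors $y$ form a space of dimension $4K$. Hence every $P_J$ has at least $4K$ singular values not less than $s$. Moreover, $s\ge c_1\sqrt m$ for an absolute constant $c_1>0$.

Apply Lemma 6.1 with $Y=P_J$. Since $K^2\ge4m$ and $K=O(\sqrt m)$, the sum of the failure probabilities over all $J$ is at most

$$4^m(2m\sqrt K)^Ke^{-4m}\to0.$$

So there is a single matrix $\Gamma$ with $\|\Gamma\|_2\le3\sqrt{2m}$ and $\rho(P_J\Gamma)>e^{-2}s\sqrt K$ for every $J$. With $A=e^2\Gamma/(s\sqrt K)$, the pair $(A,B)$ is bad and $\|A\|_2=O(m^{-1/4})$. ∎

## 7. Concluding Remarks

The order $n^{-1/2}$ in Chan's condition for local parameterization is unavoidable for deterministic rules that choose a component of $u$ from $S_t$ alone. A random rule using the same information removes the dependence on $n$. What remains is a requirement of order $m^{-1/2}$ on the contraction factor. For complex systems, no choice of indices can relax it by more than a constant factor, even with complete knowledge of the solver. In the Euclidean examples with large $m$, a dense condition $N$ converges rapidly while every local parameterization fails.

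All of these results are local and assume that $S_t$ is exact. For real systems we have not found the optimal order: $r_2(m)$ lies between constant multiples of $m^{-1/2}$ and $m^{-1/4}$, and $r_2(1)$ lies between $1/2$ and $1/\sqrt2$. Nor have we shown that Theorem 3.1 is of optimal order for real systems in the maximum norm.
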